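# Anonymous, Pareto optimal, false-name-proof facility location on unweighted graphs forces tree-breadth at most two

Claude

*Autonomous unpublished manuscript*

## Abstract

When agents vote online on the location of a facility, each of them may be able to vote many times. Nehama, Todo and Yokoo gave a deterministic, anonymous, Pareto optimal mechanism that withstands such manipulations on *ZV-line graphs*, a family that includes the trees. They conjectured that little else is possible.

We prove a metric form of their conjectures. Suppose that a finite connected unweighted graph admits a deterministic, anonymous, Pareto optimal, false-name-proof mechanism. Then the graph has a tree decomposition in which every bag lies in a ball of radius 2, and this radius is optimal. Its distances agree with those of a rooted tree up to an additive error of 9. On every profile, the facility is within distance 5 of the lowest common ancestor of the ballots in that tree. The main step shows that when the ballots occupy a connected set, the facility lies in that set or next to it.

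The assumption of unit edge lengths is essential. With edge lengths 2 and 3, such mechanisms exist on arbitrarily large convex pieces of a tiling of the hyperbolic plane.

## 1 Introduction

A vote is hard to protect when identities are free. If preferences are unrestricted, very few voting rules discourage a voter from casting several ballots [7]. The situation is better when preferences come from a common geometry. On a rooted tree, for example, one can choose the lowest common ancestor of the reported locations. This choice is efficient, and extra ballots can only move it away from those who have already voted. We ask how different from a tree the geometry can be.

### The facility location problem

The possible locations are the vertices of a graph. Each agent is located at a vertex and wants the facility to be as close to her as possible. A mechanism receives any number of ballots, each naming a vertex, and deterministically returns one vertex. We impose three requirements.

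**Anonymity:** The outcome depends only on the number of ballots for each location.

**Pareto optimality:** No other location is better for some agent and at least as good for all agents.

**False-name-proofness:** No agent gains by submitting several ballots. Our impossibility result uses this only for an agent who keeps her sincere ballot and adds others.

Nehama, Todo and Yokoo [16] met these requirements, even against coalitions, on the family of ZV-line graphs. The family contains trees, block graphs, bi-cliques and $2\times n$ grids. On trees, their construction gives the lowest common ancestor rule. They conjectured that almost every graph with such a mechanism is a ZV-line graph, the only exceptions they found being the 5-cycle and graphs derived from it. They also conjectured that every such mechanism on a ZV-line graph follows their template.

### Our contribution

We show that, up to an additive constant, both the graph and the mechanism must be as in the tree example. Let $G$ be a finite connected unweighted graph, and let $F$ be any mechanism on $G$ that meets the three requirements. Theorem 5 states the following.

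- If the ballots occupy a connected set, then $F$ places the facility in that set or at a neighbor of it.
- $G$ has tree-breadth at most 2 and tree-length at most 3.
- The distances in $G$ agree, up to an additive error of 9, with those in a rooted tree whose nodes are clusters of vertices.
- On every profile, the facility is within distance 5 of the lowest common ancestor of the ballots in that tree.

The bound for connected sets and the bound on tree-breadth are both attained by the 5-cycle. In these two respects the exception found in [16] is as bad as any exception can be. The theorem also implies that the planar graphs with a mechanism have bounded treewidth.

Two constructions limit further strengthening. First, there are 2-connected graphs with a mechanism that have arbitrarily long induced cycles and are not ZV-line graphs (Claim 9). Second, the theorem fails once two edge lengths are allowed (Theorem 10). Mechanisms exist on square grids with lengths 1 and $\alpha$ for every irrational $\alpha>1$, and on convex pieces of a hyperbolic tiling with lengths 2 and 3. It was observed in [16] that weights can break a mechanism. These examples show that weights can also make one possible.

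### Related work

False-name manipulations were introduced for auctions by Yokoo, Sakurai and Matsubara [22]. Todo, Iwasaki and Yokoo [20] studied them for facility location on the continuous line and on trees. Strategy-proofness alone was studied on continuous networks by Schummer and Vohra [19], and on discrete lines and cycles by Dokow et al. [11].

Besides [16], the closest work is that of Todo, Okada and Yokoo [21]. They proved that false-name-proofness and Pareto optimality are incompatible on cycles of length at least 6 and on grids other than ladders. Their method is to analyze particular graphs and pass to larger ones through distance-preserving subgraphs. Osoegawa, Todo and Yokoo [18] studied wheels. In contrast, our theorem gives a global decomposition of every unweighted graph that has a mechanism.

Our starting point is the known connection between false-name-proofness and population monotonicity [4, 20]. Gordon [15] showed that solidarity axioms of this kind single out a status quo, which appears here as the root of the tree. The elementary Lemma 12 is in the same spirit. It is also related to the irrelevance of duplicate ballots [17] and to [21, Lemma 2].

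Tree-length is due to Dourisboure and Gavoille [12], tree-breadth to Dragan and Köhler [14], and the layering tree to Brandstädt, Chepoi and Dragan [3, 5]. Bounded tree-length is equivalent to bounded additive distortion from a tree; see [2, 13]. It is a stronger property than bounded Gromov hyperbolicity, which guarantees only logarithmic additive distortion [6].

## 2 Model

Let $G=\langle \mathcal V,E\rangle$ be a finite connected graph with shortest-path distance $d$. All edges have length 1, except in Theorem 10. We write $B(v,\rho)$ for the ball of radius $\rho$ around $v$, and $d(v,S)=\min_{u\in S}d(v,u)$. We write $N(S)$ for the set of vertices outside $S$ that have a neighbor in $S$, and $S+v$ for $S\cup\{v\}$. A nonempty set is *connected* if it induces a connected subgraph.

Since we consider only anonymous mechanisms, a *profile* $\mathbf x$ is a finite nonempty multiset of vertices, called *ballots*. Its *support* is the set of vertices that receive a ballot. A *mechanism* $F$ maps profiles to vertices. The outcome when nobody votes is arbitrary. For a nonempty set $S$, we write $F(S)$ for the outcome when each vertex of $S$ receives one ballot. An agent at $v$ weakly prefers $a$ to $b$ if $d(v,a)\le d(v,b)$.

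### Manipulation-resistance

We use the following consequence of false-name-proofness.

> **(M)** If $\mathbf y$ is obtained from $\mathbf x$ by adding ballots, then $d(v,F(\mathbf x))\le d(v,F(\mathbf y))$ for every ballot $v$ of $\mathbf x$.

If (M) failed, the agent at $v$ would gain by casting the additional ballots herself.

Our constructions satisfy the stronger requirement of [16]. A mechanism is *group-manipulation-resistant* if no coalition can replace its ballots by another multiset of ballots, possibly empty, so that all its members weakly gain and at least one strictly gains.

### Efficiency

A vertex $b$ *dominates* $a$ for $\mathbf x$ if $d(v,b)\le d(v,a)$ for all ballots $v$ of $\mathbf x$, with at least one strict inequality. A mechanism is *Pareto optimal* if its outcome is never dominated.

**Definition 1 (Admissible mechanism).** An anonymous mechanism is *admissible* if it is Pareto optimal and satisfies (M). Its *root* is $F(\mathcal V)$.

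The following observation, a variant of those in [4, 20], holds for arbitrary positive edge lengths.

**Claim 2.** *Every admissible mechanism is group-manipulation-resistant.*

*Proof.* Suppose that a coalition $C$ gains at $\mathbf x$ by casting $\mathbf A$. Let $a=F(\mathbf x)$, $b=F(\mathbf A,\mathbf x_{-C})$ and $c=F(\mathbf A,\mathbf x)$. By (M), every ballot of $\mathbf A$ and of $\mathbf x_{-C}$ is at least as close to $b$ as to $c$. The members of $C$ weakly prefer $b$ to $a$, one of them strictly, and by (M) they weakly prefer $a$ to $c$. So $b$ dominates $c$ for $(\mathbf A,\mathbf x)$, a contradiction. ∎

## 3 Main Result

We use two standard ways of comparing a graph with a tree.

**Definition 3 (Tree-breadth and tree-length).** A *tree decomposition* of $G$ assigns a set of vertices, called a *bag*, to each node of a tree. Both ends of every edge must share a bag, and the bags containing any given vertex must form a nonempty subtree.

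The *breadth* of the decomposition is the least $\rho$ such that every bag lies in a ball of radius $\rho$ in $G$. Its *length* is the largest distance in $G$ between two vertices of a bag. Its *width* is the largest size of a bag minus one. Minimizing over decompositions gives the *tree-breadth*, *tree-length* and *treewidth* of $G$.

**Definition 4 (Layering tree).** Fix $r\in\mathcal V$, and call $d(r,v)$ the *level* of $v$. A *branch of level $\ell$* is a component $H$ of the subgraph induced by the vertices of level at least $\ell$. Its *cluster* is the set of vertices of $H$ of level exactly $\ell$. For $\ell\ge1$, join this cluster to the cluster of the branch of level $\ell-1$ that contains $H$. The result is a tree $\Gamma$ rooted at $\{r\}$.

We write $[v]$ for the cluster containing $v$, and $\operatorname{lca}(\mathbf x)$ for the lowest common ancestor in $\Gamma$ of the clusters of the ballots of $\mathbf x$.

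The clusters partition $\mathcal V$, and each branch is the union of the clusters in the subtree rooted at its own cluster. The ends of an edge of $G$ lie in equal or adjacent clusters. Note that $\Gamma$ depends only on $G$ and $r$.

**Theorem 5 (Main result).** *Let $F$ be an admissible mechanism on a finite connected unweighted graph $G$. Let $\Gamma$ be the layering tree for the root $r=F(\mathcal V)$.*

1. *If the support $Q$ of a profile $\mathbf x$ is connected, then $d(F(\mathbf x),Q)\le1$.*
2. *$G$ has a tree decomposition of breadth at most 2 and length at most 3.*
3. *For all $u,v\in\mathcal V$,*
$$d_\Gamma([u],[v])\le d(u,v)\le d_\Gamma([u],[v])+9.$$
4. *For every profile $\mathbf x$,*
$$d\bigl(F(\mathbf x),\operatorname{lca}(\mathbf x)\bigr)\le5 .$$

Part 2 is a necessary condition, and it is not sufficient. The 6-cycle has such a decomposition but has no admissible mechanism [21].

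### 3.1 Implications

**Corollary 6.** *Let $G$ be a finite connected unweighted graph with an admissible mechanism.*

1. *Deleting some ball of radius 2 leaves components with at most $|\mathcal V|/2$ vertices each.*
2. *If $G$ has maximum degree $\Delta$, then its treewidth is at most $\Delta^2$.*
3. *If $G$ is planar, then its treewidth is at most an absolute constant.*

*Proof.* Every tree decomposition has a bag whose deletion leaves components with at most $|\mathcal V|/2$ vertices, which gives part 1. A ball of radius 2 has at most $\Delta^2+1$ vertices, which gives part 2. The treewidth of a planar graph is at most a constant times its tree-length [8, 10], which gives part 3. ∎

Thus in any family of unweighted graphs of bounded degree, or of planar graphs, all members of sufficiently large treewidth have no admissible mechanism.

Assuming their conjectures, Nehama et al. predicted that widely dispersed ballots force a status quo outcome. The last part of the next corollary is an unconditional statement of this kind.

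**Corollary 7.** *In the setting of Theorem 5, the following hold for every profile $\mathbf x$.*

1. *Every admissible $F'$ with the same root satisfies $d(F(\mathbf x),F'(\mathbf x))\le19$.*
2. *There are ballots $u,v$ of $\mathbf x$, possibly equal, with $d(F(\mathbf x),F(\{u,v\}))\le19$.*
3. *If $r$ lies on a shortest path between two ballots, then $d(F(\mathbf x),r)\le9$.*

*Proof.* By Theorem 5(3), clusters have diameter at most 9. Two vertices within distance 5 of the same cluster are therefore within distance 19 of each other. This gives part 1. It also gives part 2, since the lowest common ancestor of a set of nodes is that of some two of them.

For part 3, let $u,v$ be the two ballots, and let $\ell$ be the level of the lowest common ancestor of $[u]$ and $[v]$. Then $d_\Gamma([u],[v])=d(u,v)-2\ell$, so $\ell\le4$. Hence $\operatorname{lca}(\mathbf x)$ has level at most 4, and Theorem 5(4) applies. ∎

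### 3.2 Limits of the theorem

**Claim 8.** *The distance 1 in Theorem 5(1) and the breadth 2 in Theorem 5(2) are optimal.*

*Proof.* The 5-cycle has an admissible mechanism $F$ [16, 21]. Let $r$ be its root and let $Q=\mathcal V\setminus\{r\}$. By (M), $F(Q)$ is within distance 1 of both neighbors of $r$. Hence $F(Q)=r\notin Q$, although $Q$ is connected.

In any tree decomposition, the pairs of vertices that share a bag form a chordal graph, and each clique of this graph lies in a bag. A chordal graph containing the 5-cycle contains two of its chords with a common end. So some bag contains a vertex and both ends of the opposite edge. No ball of radius 1 contains these three vertices. ∎

One might hope to explain Theorem 5 by the absence of long induced cycles. The next family shows that this is not possible.

For $n\ge2$, the graph $L_n$ has rows $\{a_i,b_i,p_i,q_i\}$ for $1\le i\le n$. Within a row, all pairs are adjacent except $p_i,q_i$. Between rows, $p_i$ is adjacent to $a_{i+1}$ and $p_{i+1}$, and $q_i$ is adjacent to $b_{i+1}$ and $q_{i+1}$. Given a profile, let $i$ be the first row that contains a ballot.

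- If $a_i$ has a ballot, return $a_i$.
- Otherwise, if $b_i$ has a ballot, or both $p_i$ and $q_i$ do, return $b_i$.
- Otherwise, return the only vertex of row $i$ that has a ballot.

**Claim 9.** *This mechanism is admissible. The graph $L_n$ is 2-connected, has an induced cycle of length $2n+1$, and is not a ZV-line graph.*

*Proof.* A vertex in row $j>i$ is at distance exactly $j-i+1$ from $a_i$ and from $b_i$. It is at distance at most $j-i+1$ from $p_i$ and from $q_i$. Hence every ballot in a row $j\ge i$ is within distance $j-i+1$ of the outcome.

Suppose that adding ballots changes the outcome. The new outcome is either in an earlier row, or is one of $a_i,b_i$ and had no ballot before. In both cases it is at distance at least $j-i+1$ from every old ballot in row $j$. This proves (M).

An outcome that has a ballot is not dominated. In the remaining case the outcome is $b_i$, and the ballots in row $i$ occupy exactly $p_i$ and $q_i$. The only other vertex within distance 1 of both is $a_i$, and all agents are indifferent between $a_i$ and $b_i$. This proves Pareto optimality.

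Deleting one vertex clearly leaves $L_n$ connected, and
$$a_1,p_1,\dots,p_{n-1},a_n,q_n,q_{n-1},\dots,q_1$$
is an induced cycle of length $2n+1$.

It remains to check that a ZV-line graph has no induced cycle of length at least 5. By the recursive definition in [16], it suffices to consider a cycle that is not contained in one $V_i$-subgraph. The definition gives two properties of such a cycle: its vertices outside the ordered set $Z$ are pairwise nonadjacent, and $B(v,1)\cap Z$ is an interval for each of its vertices $v$.

Let $z$ be the leftmost $Z$-vertex of the cycle, with cycle neighbors $u,w$. Let $u^*,w^*$ be the first $Z$-vertices after $z$ in these two directions. They are distinct, so assume that $u^*$ is to the left of $w^*$. The interval $B(w,1)\cap Z$ contains $z$ and $w^*$, and hence $u^*$. So $wu^*$ is a chord. ∎

We next allow two edge lengths. Consider the tiling of the Euclidean plane by squares, or the tiling of the hyperbolic plane by regular right-angled hexagons. In both, the sides of the tiles form complete lines. Color the sides of one tile alternately with colors 1 and 2, and extend the coloring by reflections. Each line then has one color, and lines that cross are perpendicular and have different colors.

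The *tile graph* has a vertex for each tile and an edge across each side. Give lines of color $j$ the weight $\omega_j>0$, and let the length of an edge be the weight of the line it crosses. Both tile graphs are median graphs, and we use the following standard facts [1, 9].

- Any two tiles are joined by a path that crosses each line separating them once and crosses no other line. Their distance is therefore the total weight of these lines.
- Any three tiles have a *median*: a tile that lies on the majority side of every line.
- Every finite set of tiles lies in a finite convex subgraph, and the first two facts hold within every convex subgraph.

**Theorem 10 (Two edge lengths).** *Every finite convex subgraph of the tile graph has an anonymous, Pareto optimal, group-manipulation-resistant mechanism in each of the following cases:*

1. *the square tiling, with $\omega_1=1$ and $\omega_2>1$ irrational;*
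2. *the hyperbolic tiling, with $\omega_1=2$ and $\omega_2=3$.*

*In each case these graphs are planar, have degree at most 6, and have unbounded treewidth and tree-breadth.*

*Proof.* We use the usual extension of the lowest common ancestor rule to median graphs. Fix a tile $r$ of the subgraph, and let $\Lambda(v)$ be the set of lines separating $v$ from $r$. The median of $r,u,v$ corresponds to $\Lambda(u)\cap\Lambda(v)$. So we may define $F$ by
$$\Lambda(F(\mathbf x))=\bigcap_{v\in\mathbf x}\Lambda(v).$$
The distance from a ballot $v$ to the outcome is the weight of $\Lambda(v)\setminus\Lambda(F(\mathbf x))$. This gives (M).

Let $a=F(\mathbf x)$. By construction, for every line some ballot lies on the same side as $a$. Suppose that all agents weakly prefer some $c\ne a$ to $a$. Let $A_j$ be the set of lines of color $j$ that separate $a$ from $c$.

The lines of $A_1$ are disjoint, so their half-planes containing $a$ are nested. Hence some ballot $u$ lies on $a$'s side of all of them. Then
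$$0\ge d(u,c)-d(u,a)\ge \omega_1|A_1|-\omega_2|A_2|.$$
The last inequality is an equality only if $u$ lies on $c$'s side of every line of $A_2$. Exchanging the colors gives a ballot $v$ and the opposite inequality between $\omega_1|A_1|$ and $\omega_2|A_2|$. So $\omega_1|A_1|=\omega_2|A_2|>0$, which is impossible in case 1.

In case 2, we get $|A_1|\ge3$ and $|A_2|\ge2$, and equality holds for both $u$ and $v$. For any line of $A_1$ and any line of $A_2$, the tiles $a,c,u,v$ therefore realize all four combinations of sides. So these two lines cross. Two lines from each set then bound a quadrilateral with four right angles, which does not exist in the hyperbolic plane. Thus $F$ is admissible, and Claim 2 applies.

For every $k$, each tile graph contains $k$ disjoint infinite paths, and $k$ disjoint nested cycles surrounding their starting points. So some finite convex subgraph contains $k$ disjoint cycles and $k$ disjoint paths, with every path meeting every cycle. The unions of one cycle and one path are connected and pairwise intersect. By the Helly property of subtrees, every tree decomposition has a bag meeting all these unions, and such a bag has at least $k$ vertices. Balls of bounded radius have bounded size, so tree-breadth is unbounded as well. ∎

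## 4 Proof of Main Result (Thm. 5)

Fix an admissible mechanism $F$ on an unweighted graph $G$. We extract an ancestor relation from $F$ and study what happens when an edge leaves the set of descendants of a vertex. This gives part 1 of the theorem, from which we derive the other parts.

**Definition 11 (Ancestors).** A vertex $a$ is an *ancestor* of $v$, written $a\unlhd v$, if $F(\mathbf x)=a$ for some profile $\mathbf x$ that contains a ballot for $v$. Let $U(a)=\{v: a\unlhd v\}$. We say that $a$ *covers* $S$ if $S\subseteq U(a)$.

A *parent* of $v$ is an ancestor of $v$ that is adjacent to $v$. Let $\Pi(v)$ consist of $v$ and its parents.

By definition, $F(\mathbf x)$ covers the support of $\mathbf x$. By Pareto optimality, $v\unlhd v$. We do not assume that $\unlhd$ is transitive.

**Lemma 12.**

- **(a)** *If $a$ covers the support of $\mathbf x$, then $d(v,F(\mathbf x))\le d(v,a)$ for every ballot $v$ of $\mathbf x$.*
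- **(b)** *If $a\in S\subseteq U(a)$, then $F(S)=a$. In particular, $\unlhd$ is antisymmetric.*
- **(c)** *If $a\unlhd b$ and $v\in U(a)\cap U(b)$, then $d(v,b)\le d(v,a)$.*
- **(d)** *If $e\in S$ and $F(S)\ne e$, then some $y\in S\setminus U(e)$ satisfies $d(y,F(S))<d(y,e)$.*

*Proof.* (a) For each ballot of $\mathbf x$, choose a profile that contains it and has outcome $a$. Let $\mathbf y$ be the multiset sum of these profiles and the one-ballot profile $\{a\}$. Applying (M) to each summand shows that every ballot of $\mathbf y$ is at least as close to $a$ as to $F(\mathbf y)$. One ballot is at $a$, so Pareto optimality gives $F(\mathbf y)=a$. Now apply (M) to $\mathbf x$ and $\mathbf y$.

(b) Apply (a) with $v=a$. If $a\unlhd b$ and $b\unlhd a$, then $a=F(\{a,b\})=b$.

(c) By (b), $F(\{b,v\})=b$. Since $a$ covers $\{b,v\}$, part (a) applies.

(d) The agent at $e$ strictly prefers $e$ to $F(S)$. By Pareto optimality, some $y\in S$ strictly prefers $F(S)$ to $e$. Since $F(S)$ covers $e$ and $y$, part (c) shows that $y\notin U(e)$. ∎

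**Lemma 13.**

- **(a)** *If $c$ is a parent of $e$, then $U(e)\subseteq U(c)$.*
- **(b)** *The relation $\unlhd$ is a linear order on each set $\Pi(v)$.*

*Proof.* (a) Let $v\in U(e)$ and $m=F(\{c,e,v\})$. By antisymmetry $c\notin U(e)$, so $m\ne e$. Lemma 12(d) gives $d(c,m)<d(c,e)=1$. Thus $m=c$, and $c\unlhd v$.

(b) Let $A$ be a nonempty set of parents of $v$. By antisymmetry, $F(A+v)\ne v$. Lemma 12(d) then gives $F(A+v)\in A$. So every nonempty subset of $\Pi(v)$ has a member that covers it. Together with antisymmetry, this makes $\unlhd$ a linear order. ∎

The next lemma relies on all edges having the same length.

**Lemma 14 (Exit lemma).** *Let $S\subseteq U(e)$ contain $e$ and $x$, and let $y\notin U(e)$ be a neighbor of $x$. Put $m=F(S+y)$. Then $d(y,m)<d(y,e)$, and one of the following holds.*

- **(I)** *$m$ is a parent of $e$, and $d(e,y)=\max\{1,d(e,x)\}$.*
- **(II)** *$d(e,x)=1$ and $d(e,y)=2$.*

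*In particular, if $d(e,x)\le2$, then $d(e,y)\le2$ and $d(y,m)\le1$.*

*Proof.* Let $D=d(e,x)$ and $c=F(\{e,x,y\})$. Both $m$ and $c$ are ancestors of $y$, so they differ from $e$. By Lemma 12(d), both are strictly closer to $y$ than $e$ is. By Lemma 12(c), $d(x,c)\ge D$. Hence
$$D-1\le d(y,c)<d(y,e)\le D+1 .$$

*If $D=0$:* Then $d(y,e)=1$ and $m=y$, so (I) holds.

*If $D\ge1$ and $d(y,e)=D$:* Let $p$ be the neighbor of $e$ on a shortest path to $y$. Then $d(y,p)=D-1=d(y,c)$ and $d(x,p)\le D\le d(x,c)$. Since $p$ does not dominate $c$ for $\{e,x,y\}$, we have $d(e,c)=1$. So $c$ is a parent of $e$, and it covers $S+y$ by Lemma 13(a). Lemma 12(a) gives $d(e,m)\le1$. Thus $m$ is a parent of $e$, and (I) holds.

*If $D\ge1$ and $d(y,e)=D+1$:* Let $k=d(y,c)\le D$, and suppose that $k\ge1$. Take a shortest path from $y$ to $e$ through $x$, and let $p$ be its vertex at distance $k$ from $y$. Then
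$$d(y,p)=d(y,c),\qquad d(e,p)=D+1-k\le d(e,c),\qquad d(x,p)=k-1<D\le d(x,c).$$
So $p$ dominates $c$, a contradiction. Therefore $k=0$ and $D=1$, and (II) holds. ∎

Call a set $R$ *good* if some vertex within distance 1 of $R$ covers $R$. By Lemma 12(a), this is equivalent to $d(F(R),R)\le1$.

A vertex $e$ is a *best cover* of $R$ if it covers $R$ and $d(v,e)\le d(v,a)$ for all $v\in R$ and all $a$ that cover $R$. By Lemma 12(a), $F(R)$ is a best cover. There may be others, and we need to choose among them.

**Lemma 15.** *Every good set $R$ has a best cover $e_R$ such that $a\unlhd e_R$ whenever $a$ covers $R$ and $d(a,R)\le1$.*

*Proof.* Choose $q\in R$ with $d(q,F(R))\le1$. Every best cover lies in $\Pi(q)$. By Lemma 13(b), there is a best cover $e_R$ of which all best covers are ancestors.

Let $a$ cover $R$, with $d(a,q')\le1$ for some $q'\in R$. Then both $a$ and $e_R$ lie in $\Pi(q')$, so they are comparable. If $e_R\unlhd a$, then $a$ is a best cover by Lemma 12(c). So $a\unlhd e_R$ in either case. ∎

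**Lemma 16.** *Every connected set is good.*

*Proof.* We use induction on the size of the connected set $Q$. If $|Q|\le2$, Pareto optimality gives $F(Q)\in Q$.

Otherwise, let $w,y$ be two leaves of a spanning tree of the subgraph induced by $Q$, and let $R=Q\setminus\{w,y\}$. Each $t\in\{w,y\}$ has a neighbor $t'\in R$. The sets $R$, $R+w$ and $R+y$ are connected, so they are good by induction. Put
$$e=e_R,\qquad m_t=F(R+e+t)\quad\text{for }t\in\{w,y\}.$$
If $t\in U(e)$, then $m_t=e$ by Lemma 12(b). Otherwise Lemma 14 applies to $e$, the set $R+e$ and the edge $t't$. We then say that $t$ has *type* (I) or (II), according to the alternative that holds.

Assume towards a contradiction that $Q$ is not good.

*Step 1: $d(m_t,R+t)\le1$ for each $t\in\{w,y\}$.*

If $t\in U(e)$, then $m_t=e$, which is within distance 1 of $R$. So suppose that $t\notin U(e)$. Let $a=F(R+t)$, which is within distance 1 of $R+t$.

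If $d(a,R)\le1$, then $a\unlhd e$ by Lemma 15. Thus $a$ covers $R+e+t$, and Lemma 12(a) gives $d(m_t,R)\le1$.

Otherwise $d(a,t)\le1$. Since $e$ is a best cover of $R$, we have $d(t',e)\le d(t',a)\le2$. Lemma 14 then gives $d(t,m_t)\le1$.

*Step 2: $y\notin U(m_w)$ and $d(y',m_w)\ge3$. Symmetrically, $w\notin U(m_y)$ and $d(w',m_y)\ge3$.*

The vertex $m_w$ covers $R+w$ and is within distance 1 of it. Since $Q$ is not good, $y\notin U(m_w)$. Apply Lemma 14 to $m_w$, the set $R+w+m_w$ and the edge $y'y$. If $d(y',m_w)\le2$, then $F(Q+m_w)$ is within distance 1 of $y$. It covers $Q$, so $Q$ would be good.

*Step 3: $m_w,m_y\in\Pi(e)$.*

We have $m_t\in\Pi(e)$ unless $t$ has type (II). Suppose that $w$ has type (II); the case of $y$ is symmetric. Then $d(e,w')=1$, while $d(m_y,w')\ge3$ by Step 2. So $m_y\notin\Pi(e)$, and $y$ also has type (II).

Now $w$ and $y$ are the only vertices of $Q+e$ outside $U(e)$, and both are at distance 2 from $e$. In particular, $F(Q+e)\ne e$. By Lemma 12(d), $F(Q+e)$ is within distance 1 of $w$ or of $y$. So $Q$ would be good.

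*Step 4: the contradiction.*

By Step 3 and Lemma 13(b), we may assume that $m_w\unlhd m_y$. Apply Lemma 14 to $m_y$, the set $R+m_y$ and the edge $w'w$. Step 2 excludes alternative (II). Hence
$$c=F(R+m_y+w)$$
is a parent of $m_y$. By Lemma 13(a), $c$ is an ancestor of $y$, so it covers $Q$.

On the other hand, $m_w$ covers $R+m_y+w$. Lemma 12(a) and Step 1 give
$$d(c,R+w)\le d(m_w,R+w)\le1 .$$
So $Q$ is good, a contradiction. ∎

**Proof of Theorem 5(1).** By Lemma 16, some vertex within distance 1 of $Q$ covers $Q$. Apply Lemma 12(a). ∎

**Proof of Theorem 5(2).** We define a rooted tree of connected sets, called *regions*, starting with $\mathcal V$. Every region $K$ is good by Lemma 16. So we can choose a *pivot* $p_K\in K$ with $d(p_K,e_K)\le1$. The regions directly below $K$ are the components of $K\setminus\{p_K\}$. The only best cover of $\mathcal V$ is $r$, and we choose $p_{\mathcal V}=r$.

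Every vertex $s$ is the pivot of exactly one region, which we denote by $K_s$. Give the region $K$ the bag
$$W_K=N(K)+p_K .$$
If $K'$ is directly below $K$, then $N(K')\subseteq W_K$. It follows that $s\in N(K)$ implies $K+s\subseteq K_s$, and that the bags containing $s$ form a subtree with top node $K_s$.

For an edge $uv$, the smallest region containing both ends has one of them as its pivot, say $u$. Then $u\in N(K_v)$, so $u,v\in W_{K_v}$. Thus the bags form a tree decomposition.

We claim that
$$N(K)\subseteq B(e_K,2).\tag{$\ast$}$$
Let $s\in N(K)$ have the neighbor $x\in K$, and let $f=F(K+s)$. The vertex $e_{K_s}$ covers $K+s$ and is within distance 1 of $s$. So $d(s,f)\le1$ by Lemma 12(a). Since $f$ covers $K$, we get $d(x,e_K)\le d(x,f)\le2$.

*If $s\notin U(e_K)$:* Lemma 14, applied to $K+e_K$ and the edge $xs$, gives $d(s,e_K)\le2$.

*If $s\in U(e_K)$:* Then $e_K$ covers $K+s$, so Lemma 12(a) gives $d(f,K)\le d(e_K,K)\le1$. By Lemma 15, $f\unlhd e_K$. Lemma 12(c) now gives $d(s,e_K)\le d(s,f)\le1$.

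This proves $(\ast)$. Hence $W_K\subseteq B(e_K,2)$, and the breadth is at most 2. Also, $p_K$ is within distance 3 of every vertex of $N(K)$. Any two vertices of $N(K)$ already share the bag directly above $W_K$. By induction from the root, the length is at most 3. ∎

For the last two parts we need one more lemma. Its bound on the diameter follows the argument of Dourisboure and Gavoille [12]. We also keep track of a vertex that covers the branch.

**Lemma 17.** *Let $H$ be a branch with cluster $C$. Then $d(u,v)\le9$ for all $u,v\in C$, and some vertex $e$ that covers $H$ satisfies $C\subseteq B(e,5)$.*

*Proof.* Let $\ell$ be the level of $C$. If $\ell=0$, take $e=r$.

Otherwise, let $K$ be the smallest region containing $H$. Since $H$ is connected, $p_K\in H$. Hence $p_K$ has level at least $\ell$, so $K\ne\mathcal V$ and $r\notin K$. The vertex $e=e_K$ covers $H$.

For each $u\in C$, a shortest path from $u$ to $r$ meets $N(K)$ at some vertex $\hat u$. Since $d(\hat u,p_K)\le3$, the level of $\hat u$ is at least $\ell-3$. Thus $d(u,\hat u)\le3$, and $(\ast)$ gives $d(u,e)\le5$. For $u,v\in C$, the vertices $\hat u$ and $\hat v$ share a bag, so $d(u,v)\le3+3+3$. ∎

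**Proof of Theorem 5(3).** The first inequality holds because adjacent vertices lie in equal or adjacent clusters. For the second, let $C$ be the lowest common ancestor of $[u]$ and $[v]$ in $\Gamma$. Shortest paths from $u$ and from $v$ towards $r$ reach $C$ after a total of $d_\Gamma([u],[v])$ steps. By Lemma 17, the two vertices reached are within distance 9 of each other. ∎

**Proof of Theorem 5(4).** Let $a=F(\mathbf x)$ and $C=\operatorname{lca}(\mathbf x)$. Let $H$ be the branch of $C$, and take $e$ from Lemma 17. All ballots lie in $H$, so $e$ covers them.

There is a ballot $s$ such that $C$ lies on the path from $[s]$ to $[a]$ in $\Gamma$. Otherwise the clusters of all ballots would lie in one component of $\Gamma-C$, contrary to the definition of $C$. A shortest path from $s$ to $a$ in $G$ therefore contains a vertex $c\in C$. By Lemma 12(a),
$$d(s,c)+d(c,a)=d(s,a)\le d(s,e)\le d(s,c)+5 .$$
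Hence $d(c,a)\le5$. ∎

## 5 Summary & Future Work

On finite connected unweighted graphs, every deterministic, anonymous, Pareto optimal, false-name-proof mechanism is within a constant distance of a lowest common ancestor rule, and the graph is within a constant additive error of a tree. The ZV-line family can be enlarged, as Claim 9 shows, but no enlargement can contain a graph of tree-breadth greater than 2.

We have shown optimality only for the distance in Theorem 5(1) and for the breadth in Theorem 5(2). The largest possible tree-length is either 2 or 3, and we do not know which. We also do not know the best constants in parts 3 and 4.

Weighted graphs need a different theory. Theorem 10 shows that lengths 2 and 3 already allow unbounded tree-breadth. Its proof does not apply to lengths 1 and 2, because one heavy line can then balance two light ones without producing a rectangle. It would be interesting to know which sets of edge lengths force bounded tree-breadth.

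## References

[1] H.-J. Bandelt and V. Chepoi. Metric graph theory and geometry: a survey. *Contemporary Mathematics* 453, 2008.

[2] E. Berger and P. Seymour. Bounded-diameter tree-decompositions. *Combinatorica* 44, 2024.

[3] A. Brandstädt, V. Chepoi and F. Dragan. Distance approximating trees for chordal and dually chordal graphs. *Journal of Algorithms* 30, 1999.

[4] N. Bu. Unfolding the mystery of false-name-proofness. *Economics Letters* 120, 2013.

[5] V. Chepoi and F. Dragan. A note on distance approximating trees in graphs. *European Journal of Combinatorics* 21, 2000.

[6] V. Chepoi, F. Dragan, B. Estellon, M. Habib and Y. Vaxès. Diameters, centers, and approximating trees of δ-hyperbolic geodesic spaces and graphs. *SoCG*, 2008.

[7] V. Conitzer. Anonymity-proof voting rules. *WINE*, 2008.

[8] D. Coudert, G. Ducoffe and N. Nisse. To approximate treewidth, use treelength! *SIAM Journal on Discrete Mathematics* 30, 2016.

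[9] M. Davis. *The Geometry and Topology of Coxeter Groups*. Princeton University Press, 2008.

[10] Y. Dieng and C. Gavoille. On the tree-width of planar graphs. *EuroComb*, 2009.

[11] E. Dokow, M. Feldman, R. Meir and I. Nehama. Mechanism design on discrete lines and cycles. *EC*, 2012.

[12] Y. Dourisboure and C. Gavoille. Tree-decompositions with bags of small diameter. *Discrete Mathematics* 307, 2007.

[13] F. Dragan. Graph parameters that are coarsely equivalent to tree-length. arXiv:2502.00951, 2025.

[14] F. Dragan and E. Köhler. An approximation algorithm for the tree t-spanner problem on unweighted graphs via generalized chordal graphs. *Algorithmica* 69, 2014.

[15] S. Gordon. Public decisions: solidarity and the status quo. *Journal of Public Economic Theory* 9, 2007.

[16] I. Nehama, T. Todo and M. Yokoo. Manipulation-resistant facility location mechanisms for ZV-line graphs. arXiv:1804.03759, 2018. Journal version: Manipulation-resistant false-name-proof facility location mechanisms for complex graphs, *Autonomous Agents and Multi-Agent Systems* 36, 2022.

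[17] N. Okada, T. Todo and M. Yokoo. SAT-based automated mechanism design for false-name-proof facility location. *PRIMA*, 2019.

[18] K. Osoegawa, T. Todo and M. Yokoo. Mechanism design for facility location on wheel graphs (in Japanese). *FIT*, 2022.

[19] J. Schummer and R. Vohra. Strategy-proof location on a network. *Journal of Economic Theory* 104, 2002.

[20] T. Todo, A. Iwasaki and M. Yokoo. False-name-proof mechanism design without money. *AAMAS*, 2011.

[21] T. Todo, N. Okada and M. Yokoo. False-name-proof facility location on discrete structures. *ECAI*, 2020. arXiv:1907.08914.

[22] M. Yokoo, Y. Sakurai and S. Matsubara. The effect of false-name bids in combinatorial auctions: new fraud in internet auctions. *Games and Economic Behavior* 46, 2004.
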